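# A short proof of ergodicity for modified Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redon, Stoltz and Trstanova (2016) state that Langevin dynamics on a torus converges exponentially fast to equilibrium whenever the gradient of the kinetic energy differs from the usual one by a bounded function. Such dynamics need not be hypoelliptic. We give a short proof of this theorem under the same hypotheses. After conditioning on a Gaussian bridge, the final state is a locally Lipschitz function of one Gaussian vector, and this function is onto by Brouwer's theorem. A minorization follows directly. We then obtain the remaining estimates of that paper, on derivatives of the semigroup and on the asymptotic variance, from one change of measure and without their smallness assumptions.

## 1 Introduction

In molecular simulation, the canonical average $\mu(A)$ of an observable $A$ is commonly estimated by the time average

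$$\widehat A_t=\frac1t\int_0^t A(q_\tau,p_\tau)\,d\tau$$

along a Langevin trajectory. The equilibrium law of the positions does not involve the kinetic energy, which can therefore be chosen to save computation. In the adaptively restrained (AR) method of Artemova and Redon (2012), it vanishes at small momenta, so that slow particles stand still. Hypoellipticity is then lost, and the transition probabilities may have a singular part.

Redon, Stoltz and Trstanova (2016), cited below as RST, studied the ergodicity and the statistical error of such dynamics. Their main theorem is the exponential convergence of the law, Theorem 2 below. Its difficult ingredient is a minorization condition. In Section 6.2 of their arXiv version, the final state is written as a Gaussian vector plus a bounded remainder, and its law is bounded below by an infimum over deterministic translates of the Gaussian law. This step needs a further argument, because the remainder depends on the Gaussian vector. For instance, the integer part of a Gaussian variable is a bounded perturbation of that variable, and has a discrete law.

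The closest complete argument we know is that of Raquépas (2019), based on Shirikyan (2017), for globally Lipschitz perturbations of stable linear equations. It uses approximate controllability and the support theorem to approach a point where Hörmander's condition holds. It then proves solid controllability from that point, approximates the controls in finite dimension, and applies Sard's theorem and the implicit function theorem. Among other approaches, Stoltz and Trstanova (2018) prove convergence in $L^2(\mu)$ by hypocoercivity, under conditions on derivatives of the kinetic energy up to order three. That estimate does not cover deterministic initial conditions. Dou, Salort and Smets (2025) obtain minorizations without hypoellipticity for a model on the two-dimensional torus.

Our proof uses no brackets, no support theorem and no regular point of an endpoint map. We isolate a single Gaussian vector in the noise and observe that a Lipschitz surjection cannot cover a set of large volume by a set of small volume. This gives the minorization in one step, at any positive time. Several ingredients are borrowed. Splitting off a finite-dimensional part of the noise is used by Shirikyan. Surjectivity by a fixed point argument is classical in control theory (Lukes 1972; see also Raquépas 2019, Lemma 3.5). The passage from minorization to convergence is Harris' theorem, for which we include a short version of the proofs of Hairer and Mattingly (2011) and Cañizo and Mischler (2021).

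The longest proofs in RST concern the asymptotic variance. They adapt the mixed-derivative estimates of Talay (2002) and Kopec (2015), which forces a smallness assumption, and then expand the solution of a Poisson equation. We show instead that derivatives of the semigroup, including those with respect to parameters, grow at most polynomially in time. Interpolation with Theorem 2 then makes them decay exponentially. Differentiating through a Girsanov density goes back to Bismut (1981); see Guillin and Wang (2012) and Ye and Zhang (2026) for kinetic equations. Interpolation between decay and regularity is familiar from Desvillettes and Villani (2001).

Section 2 describes the dynamics. Sections 3 and 4 state the results on ergodicity and on the variance. The proofs are in Section 5, where Sections 5.1–5.3 form the complete proof of the main theorem.

## 2 Modified Langevin dynamics

Let $\mathcal D=(\mathbb R/L\mathbb Z)^d$ and $\mathcal E=\mathcal D\times\mathbb R^d$. Fix $V\in C^\infty(\mathcal D)$, constants $\beta,\gamma>0$ and a symmetric positive definite mass matrix $M$. Set $\eta=\sqrt{2\gamma/\beta}$ and $U_{\rm std}(p)=p^TM^{-1}p/2$. The process $X_t=(q_t,p_t)$ solves

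$$dq_t=\nabla U(p_t)\,dt,\qquad dp_t=-\nabla V(q_t)\,dt-\gamma\nabla U(p_t)\,dt+\eta\,dW_t, \tag{1}$$

where $W$ is a standard Brownian motion in $\mathbb R^d$.

**Assumption 1.** The kinetic energy $U$ is smooth, and $Z(p):=\nabla U(p)-M^{-1}p$ satisfies $\sup|Z|\le G<\infty$.

The drift in (1) is locally Lipschitz with linear growth, so there is a unique global solution. We denote its transition semigroup by $P_t=e^{t\mathcal L}$.

Since $|U(p)-U(0)-U_{\rm std}(p)|\le G|p|$, the canonical measure

$$\mu(dq\,dp)\propto e^{-\beta(V(q)+U(p))}\,dq\,dp$$

can be normalized. Its density is at most $Ce^{-c|p|^2}$, with constants that depend on $U$ only through $G$. Integration by parts gives $\mu(\mathcal L\varphi)=0$ for all $\varphi\in C_c^\infty(\mathcal E)$. For a non-explosive diffusion with locally Lipschitz coefficients, this identity implies that $\mu$ is invariant (Ethier and Kurtz 1986, Theorem 4.9.17).

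### 2.1 AR-Langevin dynamics

Consider $N$ particles with masses $m_i$ and momenta $p_i$, and put $e_i=|p_i|^2/(2m_i)$. Fix $\chi\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The AR kinetic energy with thresholds $K_{\min}<K_{\max}$ is

$$U_{K_{\min},K_{\max}}(p)=\sum_{i=1}^N e_i\,\chi\!\left(\frac{e_i-K_{\min}}{K_{\max}-K_{\min}}\right). \tag{2}$$

This is the function of RST, with $\chi(x)=1-f_{0,K_{\max}}(K_{\max}x)$ in their notation. Formula (2) shows that it is jointly smooth in $(K_{\min},K_{\max},p)$.

## 3 Ergodicity of the modified dynamics

### 3.1 Convergence of ergodic averages

The key statement is the following.

**Lemma 1 (Minorization).** *Let Assumption 1 hold and let $T,p_*>0$. Let $\nu$ be the uniform probability measure on $\mathcal C=\mathcal D\times\{|p|\le p_*\}$. There is $\kappa\in(0,1]$ such that $P_T(x,\cdot)\ge\kappa\nu$ for all $x\in\mathcal C$.*

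**Theorem 1 (Ergodic averages).** *Let Assumption 1 hold and let $A$ be a Borel function with $\mu(|A|)<\infty$. For every initial condition, $\widehat A_t\to\mu(A)$ almost surely on the event that $\tau\mapsto A(X_\tau)$ is locally integrable.*

This event only expresses that $\widehat A_t$ is defined. It has probability one for $\mu$-almost every initial condition, and for every initial condition if $A$ is locally bounded. We deduce Theorem 1 from the convergence of the law.

### 3.2 Convergence of the law

For an integer $s\ge1$, let $\mathcal K_s(p)=1+|p|^{2s}$ and $\|f\|_{L^\infty_{\mathcal K_s}}=\sup_{\mathcal E}|f|/\mathcal K_s$.

**Theorem 2 (Exponential convergence).** *Under Assumption 1, $\mu$ is the only invariant probability measure. For every $s\ge1$ there are $C_s,\lambda_s>0$ such that, for all $f\in L^\infty_{\mathcal K_s}$ and $t\ge0$,*

$$\|P_tf-\mu(f)\|_{L^\infty_{\mathcal K_s}}\le C_se^{-\lambda_st}\|f\|_{L^\infty_{\mathcal K_s}}. \tag{3}$$

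*The constants are uniform over any family of kinetic energies that share the constant $G$ and whose Hessians are uniformly bounded on each compact set.*

The same estimate follows for essential suprema, since $\mu$ is invariant and equivalent to Lebesgue measure. Besides Lemma 1, the proof needs only a moment bound. Let $\omega>0$ be the smallest eigenvalue of $\gamma M^{-1}$.

**Lemma 2 (Lyapunov bound).** *Under Assumption 1, there is $b_s\ge1$ such that $P_t\mathcal K_s\le(2e^{-\omega t})^{2s}\mathcal K_s+b_s$ for all $t\ge0$.*

### 3.3 Regularity of the semigroup

Let $\mathscr S$ be the space of smooth functions that, together with each of their derivatives, grow at most polynomially in $p$. We now allow the kinetic energy to depend on a parameter $\theta$ in a bounded open box $\Theta$ of a Euclidean space.

**Assumption 2.** The function $(\theta,p)\mapsto U_\theta(p)$ is smooth. It and each of its derivatives are bounded by a polynomial in $|p|$, uniformly in $\theta$. Assumption 1 holds with the same $G$ for all $\theta$.

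Write $P_t^\theta$ and $\mu_\theta$ for the corresponding semigroup and measure, and set

$$v_t(\theta,q,p)=P_t^\theta A(q,p)-\mu_\theta(A).$$

**Lemma 3 (Decay of derivatives).** *Let Assumption 2 hold. For all integers $n,r\ge1$ there are $C,\lambda>0$ and $s\ge1$ with the following property. If $A\in\mathscr S$ satisfies $|\partial^kA|\le\mathcal K_r$ for $|k|\le n+1$, then $v_t$ is smooth in $(\theta,q,p)$ and*

$$|\partial^kv_t(\theta,q,p)|\le Ce^{-\lambda t}\mathcal K_s(p),\qquad |k|\le n,\quad t\ge0.$$

For a family independent of $\theta$, this gives the estimate of RST, Section 3.3. Their requirements that $\nabla^2U$ be bounded and that $\nabla U$ be sufficiently close to the gradient of a uniformly convex function are not needed.

## 4 Analysis of the statistical error

For $A\in\mathscr S$ and a stationary trajectory,

$$t\operatorname{Var}(\widehat A_t)=2\int_0^t(1-\tau/t)\,\mu_\theta(Av_\tau)\,d\tau.$$

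By (3), this converges to the asymptotic variance

$$\sigma_A^2(\theta)=2\int_0^\infty\mu_\theta(Av_\tau)\,d\tau. \tag{4}$$

**Proposition 1.** *Under Assumption 2, $\sigma_A^2\in C^\infty(\Theta)$ for every $A\in\mathscr S$. In particular, for the AR dynamics with any fixed $K_{\max}>0$, there is $\mathscr K\in\mathbb R$ such that*

$$\sigma_A^2(K_{\min})=\sigma_A^2(0)+\mathscr K K_{\min}+O(K_{\min}^2),\qquad 0\le K_{\min}\le K_{\max}/2.$$

RST give this expansion for small $K_{\max}$. Their statement reads $\mathscr K>0$, while their proof gives $\mathscr K\in\mathbb R$. Strict positivity fails in general, as a constant observable shows.

## 5 Proofs of the results

We lift positions to $\mathbb R^d$ when convenient, and write $E_t=e^{-\gamma tM^{-1}}$, so that $\|E_t\|\le e^{-\omega t}$.

### 5.1 Proof of Lemma 2

Variation of constants gives $p_t=E_tp_0+\xi_t$, where

$$\xi_t=-\int_0^tE_{t-\tau}\big(\nabla V(q_\tau)+\gamma Z(p_\tau)\big)\,d\tau+\eta\int_0^tE_{t-\tau}\,dW_\tau.$$

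The first term is bounded by $(\|\nabla V\|_\infty+\gamma G)/\omega$. The second is a centered Gaussian vector with covariance at most $\eta^2I/(2\omega)$. Hence $\mathbb E|\xi_t|^{2s}$ is bounded uniformly in $t$ and $X_0$. Now take expectations in $|p_t|^{2s}\le|2E_tp_0|^{2s}+|2\xi_t|^{2s}$. ∎

### 5.2 Proof of Lemma 1

Identify $\mathcal C$ with $[0,L)^d\times\{|p|\le p_*\}$, and choose $R$ such that $|z|\le R$ on this set. Let $X_0=x\in\mathcal C$. All constants below are independent of $x$.

The drift in (1) is the sum of the linear map $\Lambda(q,p)=(M^{-1}p,-\gamma M^{-1}p)$ and the bounded, locally Lipschitz field $g=(Z,-\nabla V-\gamma Z)$. Therefore

$$X_t=e^{t\Lambda}x+Y_t+\int_0^te^{(t-\tau)\Lambda}g(X_\tau)\,d\tau,\qquad Y_t=\eta\int_0^te^{(t-\tau)\Lambda}\binom{0}{dW_\tau}. \tag{5}$$

*Isolating one Gaussian vector.* Since $e^{t\Lambda}(0,p)=(\gamma^{-1}(I-E_t)p,\,E_tp)$,

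$$\operatorname{Var}\big((u,v)\cdot Y_T\big)=\eta^2\int_0^T\big|\gamma^{-1}(I-E_t)u+E_tv\big|^2\,dt.$$

If this vanishes, the integrand at $t=0$ gives $v=0$, and at $t=T$ it then gives $u=0$. So $Y_T$ has a positive continuous density $\varphi$ on $\mathbb R^{2d}$. Write

$$Y_t=w_t+\Gamma_tY_T,\qquad \Gamma_t=\mathbb E[Y_tY_T^{\top}]\,\big(\mathbb E[Y_TY_T^{\top}]\big)^{-1}.$$

The bridge $w$ and the vector $Y_T$ are jointly Gaussian and uncorrelated, hence independent. Moreover $w$ and $\Gamma$ are continuous, $w_T=0$ and $\Gamma_T=I$. Choose $\rho$ such that $\sup_{t\le T}|w_t|\le\rho$ with probability at least $1/2$, and fix a bridge satisfying this bound.

For $y\in\mathbb R^{2d}$, solve the integral equation in (5) with $Y_t$ replaced by $w_t+\Gamma_ty$. Let $F(y)$ be the value of the solution at time $T$. Then $X_T=F(Y_T)$. Since $g$ is bounded, there is a constant $c$, independent of $w$, such that

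$$|F(y)-y|\le c\qquad\text{for all }y. \tag{6}$$

Let $\mathcal B$ be the closed ball of radius $R+c$ about the origin.

*The map $F$ is Lipschitz on $\mathcal B$.* For $y\in\mathcal B$, the solutions stay in a fixed ball, because all three terms of (5) are bounded. The field $g$ is Lipschitz on that ball. By Gronwall's lemma, $F$ is $\ell$-Lipschitz on $\mathcal B$, with the same $\ell$ for all bridges bounded by $\rho$.

*The image $F(\mathcal B)$ contains $\mathcal C$.* Let $z\in\mathcal C$. By (6), the continuous map $y\mapsto z+y-F(y)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $y$, and then $F(y)=z$.

*Conclusion.* Every Borel set $S\subset\mathcal C$ is thus the image under $F$ of $\mathcal B\cap F^{-1}(S)$. An $\ell$-Lipschitz map multiplies Lebesgue measure in $\mathbb R^{2d}$ by at most $\ell^{2d}$. Consequently

$$\mathbb P(X_T\in S\mid w)=\int_{F^{-1}(S)}\varphi\ \ge\ \big(\min_{\mathcal B}\varphi\big)\,|\mathcal B\cap F^{-1}(S)|\ \ge\ \big(\min_{\mathcal B}\varphi\big)\,\ell^{-2d}\,|S|.$$

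Integrate over the bridges bounded by $\rho$. Reducing positions modulo $L$ can only increase the probability of $S$, so the lemma holds with $\kappa=\frac12\ell^{-2d}|\mathcal C|\min_{\mathcal B}\varphi$. ∎

### 5.3 Proof of Theorem 2

Write $\mathcal K=\mathcal K_s$ and $b=b_s$. Choose $T$ with $e^{-\omega T}=1/4$ and let $P=P_T$. Lemmas 2 and 1 give

$$P\mathcal K\le\tfrac14\mathcal K+b,\qquad P(x,\cdot)\ge\kappa\mathbf 1_{\mathcal C}(x)\,\nu,\qquad\text{where }\mathcal C=\{\mathcal K\le16b\}.$$

Let $\zeta$ be a signed measure of total mass zero with $|\zeta|(\mathcal K)<\infty$. The first bound yields

$$|\zeta P|(\mathcal K)\le\tfrac14|\zeta|(\mathcal K)+b\,|\zeta|(\mathcal E).$$

The kernel $P(x,\cdot)-\kappa\mathbf 1_{\mathcal C}(x)\nu$ is nonnegative, and $\zeta(\mathcal C)=-\zeta(\mathcal C^c)$. Hence

$$
\begin{aligned}
|\zeta P|(\mathcal E)&\le|\zeta|(\mathcal E)-\kappa|\zeta|(\mathcal C)+\kappa|\zeta(\mathcal C)|\\
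&\le(1-\kappa)|\zeta|(\mathcal E)+2\kappa|\zeta|(\mathcal C^c)
\ \le\ (1-\kappa)|\zeta|(\mathcal E)+\frac{\kappa}{8b}|\zeta|(\mathcal K).
\end{aligned}
$$

For the norm $\|\zeta\|=|\zeta|(\mathcal K)+\frac{2b}{\kappa}|\zeta|(\mathcal E)$, these two estimates combine to give

$$\|\zeta P\|\le\tfrac12|\zeta|(\mathcal K)+\Big(\frac{2b}\kappa-b\Big)|\zeta|(\mathcal E)\le\Big(1-\frac\kappa2\Big)\|\zeta\|.$$

Write $t=nT+\tau$ with $0\le\tau<T$, and take $\zeta=P_\tau(x,\cdot)-\mu$. Lemma 2 gives $\|\zeta\|\le C\mathcal K(x)$. Thus, for $|f|\le\mathcal K$,

$$|P_tf(x)-\mu(f)|\le\|\zeta P^n\|\le C(1-\kappa/2)^n\mathcal K(x),$$

which is (3). The constants depend on $U$ only through $G$ and the Lipschitz constant of $\nabla U$ on one ball, whose radius depends on $U$ only through $G$. This proves the uniformity.

Finally, if $\mu'$ is an invariant probability measure and $f$ is bounded, then $\mu'(f)=\mu'(P_tf)\to\mu(f)$ by dominated convergence. So $\mu'=\mu$. ∎

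### 5.4 Proof of Theorem 1

Consider the event that, for some $u\ge0$, the function $\tau\mapsto A(X_\tau)$ is locally integrable on $[u,\infty)$ and $t^{-1}\int_u^tA(X_\tau)\,d\tau\to\mu(A)$. Let $\psi(x)$ be its probability when $X_0=x$.

By Theorem 2 the stationary process is ergodic, so Birkhoff's theorem gives $\mu(\psi)=1$. The event is invariant under time shifts, so $\psi=P_t\psi$. Letting $t\to\infty$ in (3) gives $\psi(x)=1$ for every $x$. ∎

### 5.5 Proof of Lemma 3

Write $z=(\theta,q,p)$. We first show that $v_t$ is smooth and that, for some $C$ and $m$,

$$|\partial^kv_t(z)|\le C(1+t+|p|)^m,\qquad |k|\le n+1. \tag{7}$$

The density of $\mu_\theta$ and each of its derivatives in $\theta$ are $O(e^{-c|p|^2})$, uniformly in $\theta$. So $\mu_\theta(A)$ is smooth with bounded derivatives, and it remains to treat $P_t^\theta A$.

*Change of measure.* Fix $z_0=(\theta_0,q_0,p_0)$, and let $(q_\tau,p_\tau)$ be the corresponding solution of (1). For $|z-z_0|<1$ with $\theta\in\Theta$, define

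$$p_\tau^z=p_\tau+p-p_0,\qquad q_\tau^z=q+\int_0^\tau\nabla U_\theta(p_u^z)\,du,$$

$$h_\tau^z=\eta^{-1}\Big(\nabla V(q_\tau)-\nabla V(q_\tau^z)+\gamma\nabla U_{\theta_0}(p_\tau)-\gamma\nabla U_\theta(p_\tau^z)\Big).$$

Then $(q^z,p^z)$ starts from $(q,p)$ and solves (1) with kinetic energy $U_\theta$ and with $dW_\tau$ replaced by $dW_\tau-h_\tau^z\,d\tau$. By Assumption 1, $h^z$ is bounded by a deterministic constant. Girsanov's theorem gives

$$P_t^\theta A(q,p)=\mathbb E\big[A(q_t^z,p_t^z)\,e^{\Psi^z}\big],\qquad \Psi^z=\int_0^th_\tau^z\cdot dW_\tau-\frac12\int_0^t|h_\tau^z|^2\,d\tau. \tag{8}$$

*Polynomial growth.* The quantities $h_\tau^z$ and $A(q_\tau^z,p_\tau^z)$ are explicit smooth functions of $z$. By the chain rule, their derivatives up to any given order are bounded, uniformly in $z$, by

$$C\Big(\mathcal K_j(p_\tau)+\int_0^\tau\mathcal K_j(p_u)\,du\Big)^j$$

for some $C$ and $j$. By Lemma 2, every moment of this bound is at most polynomial in $\tau$ and $|p_0|$.

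Taylor's formula and the Burkholder–Davis–Gundy inequality now show that $A(q_t^z,p_t^z)$ and $\Psi^z$ are smooth functions of $z$ with values in $L^a(\mathbb P)$, for every $a<\infty$. The derivatives of $\Psi^z$ are obtained under the integral signs. Each derivative of either function has $L^a$ norm at most polynomial in $t$ and $|p_0|$.

Since $h^z$ is bounded, $e^{\Psi^z}$ is bounded in every $L^a$, uniformly in $z$ for fixed $t$. The inequality $|e^x-e^y-e^y(x-y)|\le(e^x+e^y)|x-y|^2$ and Hölder's inequality therefore allow us to differentiate (8) under the expectation any number of times. Each derivative has the form $\mathbb E[Qe^{\Psi^z}]$, where $Q$ is a polynomial in $A(q_t^z,p_t^z)$, its derivatives, and the derivatives of $\Psi^z$.

At $z=z_0$ we have $h^z=0$, so $e^{\Psi^z}=1$. Hölder's inequality then gives (7) at the arbitrary point $z_0$, with constants that depend on $A$ only through $r$.

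*Interpolation.* There is $\delta_0\in(0,1]$ such that, for $\delta\le\delta_0$, every point $z$ is a vertex of a coordinate cube $J\subset\Theta\times\mathbb R^{2d}$ of side $\delta$. On $J$, the Taylor polynomial of $v_t$ of degree $n$ at $z$ is bounded by $\sup_J|v_t|+C\delta^{n+1}\sup_J|\nabla^{n+1}v_t|$. Rescale $J$ to the unit cube and use the equivalence of norms on polynomials of degree at most $n$. This gives the Landau–Kolmogorov inequality

$$|\partial^kv_t(z)|\le C\Big(\delta^{-n}\sup_J|v_t|+\delta\sup_J|\nabla^{n+1}v_t|\Big),\qquad |k|\le n.$$

By Theorem 2, the first supremum is at most $Ce^{-\lambda_rt}\mathcal K_r(p)$, uniformly in $\theta$. The second is bounded by (7). Choosing $\delta=\delta_0e^{-\lambda_rt/(n+1)}$ proves the lemma with $\lambda=\lambda_r/(n+2)$. ∎

### 5.6 Proof of Proposition 1

Write (4) as an integral with respect to $d\tau\,dq\,dp$. By Lemma 3 and the bounds on the density of $\mu_\theta$, every derivative of the integrand in $\theta$ is $O(e^{-\lambda\tau-c|p|^2})$ for some $\lambda,c>0$, uniformly in $\theta$. Hence $\sigma_A^2$ is smooth.

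For the AR dynamics, take $\theta=(K_{\min},K_{\max})$ in any bounded open box whose closure lies in $\{K_{\min}<K_{\max}\}$. Negative values of $K_{\min}$ are allowed in (2). The difference $U_\theta-U_{\rm std}$ is a sum of smooth functions of $(\theta,p_i)$ that vanish for $e_i\ge K_{\max}$. It is therefore bounded with all its derivatives, and Assumption 2 holds. Thus $\sigma_A^2$ is smooth on $\{K_{\min}<K_{\max}\}$, and Taylor's formula on the segment $0\le K_{\min}\le K_{\max}/2$ gives the expansion. ∎
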